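# LAGC: An Optimal Subgradient Algorithm for Convex Functions with Low-Dimensional Functional Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRAFS algorithm of Jia and Rinard minimizes a Lipschitz convex function in $O(\epsilon^{-1})$ iterations when an oracle supplies its *functional subdifferential*, a set of subgradients that models the function up to a quadratic term with constant $\beta$. We ask what can be done when these sets exist and have dimension at most $k$, but the algorithm only receives function values and one subgradient per query. We present the Lagged Gaussian Centroid (LAGC) algorithm, which finds an $\epsilon$-approximate solution over a set of diameter $R$ in $O((k+1)\sqrt{\beta R^2/\epsilon})$ queries, plus terms that are polylogarithmic in $1/\epsilon$ and in the Lipschitz constant. The bound does not depend on the ambient dimension or on the number of smooth pieces. For $k\ge2$, we show that its leading term is optimal up to an absolute constant, even among randomized algorithms. For strongly convex functions, LAGC needs $O(\log^2\epsilon^{-1})$ queries. The analysis rests on a structure theorem: every $\epsilon$-subdifferential of such a function lies within $\sqrt{40(k+1)\beta\epsilon}$ of an affine subspace of dimension at most $2k$.

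## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $C\subset\mathbb R^n$ be a compact convex set of diameter at most $R$. Assume that $f$ is $L$-Lipschitz over an open convex set $S\supset C$. The task is to find $x\in C$ with $f(x)-\min_C f\le\epsilon$. If each query returns a function value and one subgradient, the worst-case cost in high dimension is $\Theta(L^2R^2/\epsilon^2)$ queries [18].

Jia and Rinard [10] obtain $O(\epsilon^{-1})$ iterations by changing the oracle. Their TRAFS algorithm receives a whole set of subgradients, the functional subdifferential. These sets can be small. For a maximum of smooth functions, the set is a polytope with at most one vertex for each nearly active piece, however many pieces there are in total. This suggests a question:

*Does an algorithm need to receive the functional subdifferential, or is it enough that a small one exists?*

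We say that a functional subdifferential has *rank at most $k$* if, at every point, it has dimension at most $k$ for some positive slack (Definition 4.2). This is a weak assumption. The slack may depend on the point and be far smaller than the target accuracy, and the $k$ directions need not vary continuously.

We show that existence is enough, and we determine the cost. The *Lagged Gaussian Centroid* (LAGC) algorithm (Algorithm 5.1) uses only the ordinary subgradient oracle. When $S=\mathbb R^n$, it makes

$$
O\left((k+1)\left(\sqrt{\frac{\beta R^2}{\epsilon}}+\log^2\frac{2LR}{\epsilon}\right)\right)
$$

queries (Theorem 5.5). A smaller $S$ adds a term that is logarithmic in $1/\epsilon$. For strongly convex functions, the number of queries is $O(\log^2\epsilon^{-1})$ (Theorem 5.6). The corresponding bounds for TRAFS, which has the stronger oracle but no restriction on the rank, are $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$.

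The factor $k$ is necessary. We construct maxima of $\beta$-smooth functions, with at most $k+1$ pieces active at any point, on which every randomized algorithm needs $\Omega(k\sqrt{\beta R^2/\epsilon})$ queries (Theorem 6.3). For $k\ge2$ and small $\epsilon$, the complexity of the class is therefore

$$
\Theta\left(k\sqrt{\beta R^2/\epsilon}\right),
$$

with no logarithmic gap (Corollary 6.4).

The main step in the upper bound converts the infinitesimal rank assumption into a statement at every slack (Theorem 4.7). The resulting subspaces appear only in the analysis, and the algorithm never estimates them.

Our results count oracle queries. Each step of LAGC solves a convex problem involving Gaussian integrals over a known polyhedron, and we make no claim of practical efficiency. The algorithm needs upper bounds on $k$, $\beta$ and $L$.

## 2. Related work

The closest results concern piecewise smooth functions with unknown pieces. Han and Lewis [8] prove local linear convergence for max-of-smooth objectives. For a function with $m$ smooth regions and quadratic growth $\alpha$, Zhang and Sra [21] prove the global bound $O(m^2(\beta/\alpha)\log\epsilon^{-1})$, and Lin and Zhang [14] improve it to $O(m\sqrt{\beta/\alpha}\log\epsilon^{-1})$. Both analyses use pairs of iterates that fall in the same region, so they count regions, either in total or along the trajectory.

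Our parameter is bounded by the number of pieces that meet at one point. A maximum of $m$ smooth functions has $k\le m-1$, and $m$ can be arbitrarily large for fixed $k$. For example, adding $\|Ax\|_1$ to a smooth function, where $A$ has $k$ independent rows, creates $2^k$ regions. On the other hand, the methods of [14, 21] have much cheaper iterations than ours and need fewer parameters.

The split into smooth and nonsmooth directions at a point is the $\mathcal{VU}$-decomposition of Lemaréchal, Oustry and Sagastizábal [12]. Davis and Jiang [3] use an active manifold to obtain local nearly linear convergence. Our bounds are global and assume no manifold. Other refinements of the Lipschitz class bound the local variation of the subgradient [5] or the dimension of a subspace discovered by the algorithm [6]. In our class the jumps of the subgradient can be large, and the subgradients can span $\mathbb R^n$.

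Our upper bound also covers twice differentiable functions whose Hessian has at most $k$ eigenvalues above $\beta$. For quadratics, such eigenvalues have an additive cost of about $k$ [1, 15]. Liu et al. [15] extend their spectral bounds to functions with a Lipschitz Hessian. We assume no continuity of the Hessian, and we show that in our class the cost of $k$ is multiplicative.

Several of our tools are classical.

- LAGC is a variant of the center-of-gravity method [13, 17]. Its center minimizes a Gaussian version of the entropic barrier of Bubeck and Eldan [2].
- Querying between a base point and a center comes from accelerated level methods [11]. Lin and Zhang [14] also hold the base point fixed over several cuts.
- Comparing with an average of past values resembles nonmonotone line search [20]. Here we average the points as well, which makes a chaining argument possible.
- The lower bound modifies the chain of affine functions in [18]. Guzmán and Nemirovski [7] smooth this chain completely, whereas we smooth it only enough to limit the number of pieces that meet. The passage to randomized algorithms is standard; see [4].

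## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_r[x]$ for the closed ball of radius $r$ about $x$, $e_i$ for the coordinate vectors, and $s_+\equiv\max\{s,0\}$. The probability simplex in $\mathbb R^m$ is $\Delta_m$. The dimension of a convex set is that of its affine hull. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Logarithms are natural unless a base is shown.

We fix $x^*\in\operatorname{argmin}_C f$ and put $f^*\equiv f(x^*)$. We also fix $\rho\in(0,\infty]$ such that $B_\rho[x]\subset S$ for all $x\in C$, with $\rho=\infty$ when $S=\mathbb R^n$. A *query* at $x\in C$ returns $f(x)$ and an arbitrary $g\in\partial f(x)$. Note that $\|g\|\le L$.

## 4. The rank of a functional subdifferential

### 4.1. Introducing the rank

We recall the functional subdifferential and define its rank. We then isolate the one consequence of small rank that our analysis uses.

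**Definition 4.1** (Functional subdifferential [10, Definition 4.8]). A family of nonempty compact convex sets $\partial_\epsilon f(x)$, indexed by $x\in S$ and a *slack* $\epsilon\ge0$, is a *functional subdifferential* of $f$ over $S$ with constants $(L_f,\beta)$ if, for all $x,y\in S$,

$$
f(y)\ge f(x)+\max_{g\in\partial_\epsilon f(x)}g^\top(y-x)-\epsilon, \tag{4.1}
$$

and, whenever $\|y-x\|\le\epsilon/(2L_f)$,

$$
f(y)\le f(x)+\max_{g\in\partial_\epsilon f(x)}g^\top(y-x)+\frac\beta2\|y-x\|^2. \tag{4.2}
$$

The definition in [10] also records a possibly larger radius for (4.2), which we do not need.

**Definition 4.2** (Rank). A functional subdifferential has *rank at most $k$* if for every $x\in S$ there is an $\epsilon>0$ with $\dim\partial_\epsilon f(x)\le k$.

**Definition 4.3** ($(k,\beta)$-smoothness). The function $f$ is *$(k,\beta)$-smooth* over $S$ if every $x\in S$ has a linear subspace $U_x$ of codimension at most $k$ such that

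$$
\limsup_{t\to0}\frac{f(x+tu)+f(x-tu)-2f(x)}{t^2}\le\beta\|u\|^2\qquad\text{for all }u\in U_x. \tag{4.3}
$$

Following [10, Definition 4.5], $f$ is *$\beta$-sparsely nonsmooth* if, along every line through $S$, its kinks are uniformly separated and it is $\beta$-smooth between them.

**Proposition 4.4.** *Each of the following conditions implies that $f$ is $(k,\beta)$-smooth over $S$.*

1. *$f$ has a functional subdifferential of rank at most $k$ with constants $(L_f,\beta)$.*
2. *$f$ is $\beta$-sparsely nonsmooth, and $\dim\partial f(x)\le k$ for all $x\in S$.*
3. *$f$ is twice differentiable, and $\nabla^2f(x)$ has at most $k$ eigenvalues above $\beta$ for all $x\in S$.*

*Proof.* In the first case, choose $\epsilon>0$ such that $G\equiv\partial_\epsilon f(x)$ has dimension at most $k$, and let $U_x\equiv(G-G)^\perp$. For $u\in U_x$, the number $g^\top u$ is the same for all $g\in G$. Adding (4.2) at $y=x+tu$ and $y=x-tu$ cancels the linear terms and gives (4.3).

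In the second case, let $U_x\equiv(\partial f(x)-\partial f(x))^\perp$. For a unit vector $u\in U_x$, the function $t\mapsto f(x+tu)$ is differentiable at $0$. Its kinks are separated, so it is $\beta$-smooth near $0$.

In the third case, let $U_x$ be spanned by the eigenvectors whose eigenvalues are at most $\beta$. ∎

**Remark 4.5.** Let $f=\max_i f_i$ be a finite maximum of convex, $L$-Lipschitz, $\beta$-smooth functions. The rule of max in [10] gives

$$
\partial_\epsilon f(x)=\operatorname{conv}\{\nabla f_i(x)\mid f_i(x)\ge f(x)-\epsilon\}
$$

with constants $(L,\beta)$. Indeed, (4.1) follows from convexity. Inequality (4.2) holds because a piece active at $y$ is within $2L\|y-x\|$ of the maximum at $x$. If at most $k+1$ pieces are active at each point, the rank is at most $k$.

Definition 4.3 also covers functions with no finite set of pieces. Examples are the convex functions $h(c(x))$, where $h:\mathbb R^k\to\mathbb R$ is Lipschitz and $c$ has a Lipschitz Jacobian. Here one takes $U_x$ to be the kernel of the Jacobian at $x$.

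### 4.2. From small slack to every slack

For $x\in S$ and $\epsilon>0$, the $\epsilon$-subdifferential over $S$ is

$$
K_\epsilon(x)\equiv\{g\mid f(y)\ge f(x)+g^\top(y-x)-\epsilon\text{ for all }y\in S\}.
$$

It is nonempty, convex and compact. By (4.1), it contains every functional subdifferential at $x$ with slack $\epsilon$. To study it, we touch $f$ from below by a smooth function built from its elements.

**Lemma 4.6.** *Let $f$ be $(k,\beta)$-smooth over $S$, let $\beta,\epsilon>0$, and assume $B_{\sqrt{2\epsilon/\beta}}[x]\subset S$. For any $g_1,\dots,g_m\in K_\epsilon(x)$, there are $\lambda\in\Delta_m$ and a subspace $U$ of codimension at most $k$ such that, with $\bar g\equiv\sum_i\lambda_ig_i$,*

$$
\max_i\lambda_i\le\frac{1.4}{m},\qquad
\sum_{i=1}^m\lambda_i\big((g_i-\bar g)^\top u\big)^2\le6\beta\epsilon\|u\|^2\quad\text{for all }u\in U. \tag{4.4}
$$

*Proof.* Let $\psi_i(y)\equiv f(x)-\epsilon+g_i^\top(y-x)$, and define

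$$
\varphi(y)\equiv3\epsilon\log\left(\frac1m\sum_{i=1}^m e^{\psi_i(y)/(3\epsilon)}\right),\qquad
\Psi(y)\equiv f(y)-\varphi(y)+\frac\beta2\|y-x\|^2.
$$

On $S$ we have $\varphi\le\max_i\psi_i\le f$, so $\Psi(y)\ge\frac\beta2\|y-x\|^2$. Also $\Psi(x)=\epsilon$. A minimizer $y$ of $\Psi$ over $B_{\sqrt{2\epsilon/\beta}}[x]$ therefore minimizes $\Psi$ over the open set $S$, and it satisfies $f(y)-\varphi(y)\le\epsilon$.

Put $\lambda_i\equiv\frac1m e^{(\psi_i(y)-\varphi(y))/(3\epsilon)}$. Then $\lambda\in\Delta_m$, and $\psi_i(y)\le f(y)$ gives $\lambda_i\le e^{1/3}/m\le1.4/m$. Differentiating twice gives

$$
\nabla^2\varphi(y)=\frac1{3\epsilon}\sum_i\lambda_i(g_i-\bar g)(g_i-\bar g)^\top.
$$

Take $U\equiv U_y$. For $u\in U$ and small $t$, minimality gives $\Psi(y+tu)+\Psi(y-tu)-2\Psi(y)\ge0$. Dividing by $t^2$ and applying (4.3) yields $u^\top\nabla^2\varphi(y)u\le2\beta\|u\|^2$. This proves (4.4). ∎

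**Theorem 4.7** (Width of the $\epsilon$-subdifferential). *Under the assumptions of Lemma 4.6, there is an affine subspace $A$ of dimension at most $2k$ such that*

$$
\operatorname{dist}(g,A)\le\sqrt{40(k+1)\beta\epsilon}\qquad\text{for all }g\in K_\epsilon(x).
$$

*Proof.* We may assume $\dim K_\epsilon(x)>2k$. Let $m\equiv2k+2$, and choose $g_1,\dots,g_m\in K_\epsilon(x)$ spanning a simplex of maximal $(m-1)$-dimensional volume. Let $A_i$ be the affine hull of $\{g_j\mid j\ne i\}$, which has dimension $2k$. Put $h_i\equiv\operatorname{dist}(g_i,A_i)$.

Replacing $g_i$ by another point of $K_\epsilon(x)$ cannot increase the volume. Hence all of $K_\epsilon(x)$ lies within $h_i$ of $A_i$, and it suffices to bound $\min_ih_i$.

Take $\lambda$ and $U$ from Lemma 4.6. Let $Q$ be the matrix with columns $\sqrt{\lambda_i}(g_i-\bar g)$, and define

$$
Z\equiv\Big\{c\in\mathbb R^m\ \Big|\ Qc\in U,\ \sum_j\sqrt{\lambda_j}\,c_j=0\Big\}.
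$$

This subspace has codimension at most $k+1$. For $c\in Z$, applying (4.4) to $u=Qc$ gives

$$
\|Qc\|^2=(Q^\top u)^\top c\le\sqrt{6\beta\epsilon}\,\|Qc\|\,\|c\|.
$$

On the other hand, $Qc=\sum_j\sqrt{\lambda_j}c_jg_j$, and these coefficients sum to zero. If $\sqrt{\lambda_i}c_i\ne0$, then $Qc/(\sqrt{\lambda_i}c_i)$ is the difference between $g_i$ and a point of $A_i$. Consequently,

$$
\lambda_ic_i^2h_i^2\le\|Qc\|^2\le6\beta\epsilon\|c\|^2\qquad\text{for all }c\in Z\text{ and all }i.
$$

Let $\Pi$ be the orthogonal projector onto $Z$, and take $c=\Pi e_i$. Then $c_i=\|c\|^2=\Pi_{ii}$, so $\lambda_i\Pi_{ii}h_i^2\le6\beta\epsilon$. Finally,

$$
\sum_i\lambda_i\Pi_{ii}=1-\sum_i\lambda_i(1-\Pi_{ii})\ge1-\frac{1.4(k+1)}m=0.3.
$$

Summing over $i$ gives $0.3\min_ih_i^2\le6m\beta\epsilon=12(k+1)\beta\epsilon$. ∎

Theorem 4.7 is a quantitative relative of cylinder theorems for functions with degenerate Hessians, such as that of Hartman and Nirenberg [9]. Its distance bound has the optimal order, even if the dimension of $A$ may be any function of $k$ (Remark 6.5).

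## 5. The LAGC algorithm

### 5.1. The Gaussian centroid

We use two published inequalities.

- **Grünbaum's inequality for log-concave densities** [16, Lemma 5.12]. A closed halfspace containing the mean of a log-concave probability density on $\mathbb R^n$ has probability at least $1/e$.
- **Šidák's inequality** [19]. If $\xi$ is a centered Gaussian vector, then for all vectors $a_1,\dots,a_T$ and all $\delta>0$, we have $\mathbb P[\max_t|a_t^\top\xi|\le\delta]\ge\prod_t\mathbb P[|a_t^\top\xi|\le\delta]$.

The set $C$ may have very small Gaussian measure. We therefore impose the constraint only on the mean of our measure.

**Definition 5.1** (Gaussian centroid). Fix $x_0\in C$ and $\sigma>0$, and let $\gamma\equiv\mathcal N(x_0,\sigma^2I)$. For an open convex set $P$ that meets $C$, define

$$
\Lambda_P(w)\equiv\log\int_Pe^{w^\top v}\,d\gamma(v),\qquad
\Phi(P)\equiv\max_{w\in\mathbb R^n}\Big\{\min_{u\in C}w^\top u-\Lambda_P(w)\Big\}.
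$$

The *Gaussian centroid* of $P$ is $z\equiv\nabla\Lambda_P(w)$, where $w$ attains the maximum.

**Lemma 5.2.** *The Gaussian centroid $z$ exists and belongs to $C$. Moreover, $\Phi(\mathbb R^n)\ge0$. If $P'\equiv P\cap\{v\mid g^\top(v-z)<0\}$ meets $C$, then $\Phi(P')\ge\Phi(P)+0.45$.*

*Proof.* Choose $u\in C$ and $s>0$ with $B_{3s}[u]\subset P$. Integrating over $B_s[u+2sw/\|w\|]$ shows that $\Lambda_P(w)\ge w^\top u+s\|w\|-c$, where $c$ does not depend on $w$. The maximand thus tends to $-\infty$ as $\|w\|\to\infty$, so a maximizer $w$ exists.

At this maximizer, $\nabla\Lambda_P(w)$ is a supergradient of the concave function $w\mapsto\min_{u\in C}w^\top u$. Every such supergradient belongs to $C$. Taking $w=0$ in the definition gives $\Phi(\mathbb R^n)\ge0$.

The point $z$ is the mean of the log-concave probability measure proportional to $e^{w^\top v}\mathbf 1_P(v)\,d\gamma(v)$. Grünbaum's inequality gives $\Lambda_{P'}(w)\le\Lambda_P(w)+\log(1-1/e)$. Use the same $w$ in the definition of $\Phi(P')$, and note that $-\log(1-1/e)>0.45$. ∎

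**Lemma 5.3.** *Let $D\equiv\{\xi\mid|a_t^\top\xi|\le\delta\text{ for }t=1,\dots,T\}$, and assume $x^*+D\subset P$. Let $H$ be symmetric with $0\prec H\preceq I$ and $\sigma\|Ha_t\|\le\delta/2$ for all $t$. Then*

$$
\Phi(P)\le\frac{\|x^*-x_0\|^2}{2\sigma^2}-\log\det H+0.05\,T.
$$

*Proof.* Let $\gamma_0\equiv\mathcal N(0,\sigma^2I)$. For any $w$, put $b\equiv w-(x^*-x_0)/\sigma^2$. Restricting the integral to $x^*+D$ gives

$$
\Lambda_P(w)\ge w^\top x^*-\frac{\|x^*-x_0\|^2}{2\sigma^2}+\log\int_De^{b^\top\xi}\,d\gamma_0(\xi).
$$

Since $D=-D$, the last integral equals $\int_D\cosh(b^\top\xi)\,d\gamma_0(\xi)$, which is at least $\gamma_0(D)$.

Because $H\preceq I$, the density of $\gamma_0$ is at least $\det H$ times the density of $\mathcal N(0,\sigma^2H^2)$. Under the latter distribution, $a_t^\top\xi$ has standard deviation at most $\delta/2$. So $|a_t^\top\xi|\le\delta$ with probability at least $0.954>e^{-0.05}$. Šidák's inequality gives $\gamma_0(D)\ge e^{-0.05T}\det H$. The claim follows from $\min_{u\in C}w^\top u\le w^\top x^*$. ∎

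### 5.2. The LAGC algorithm and its convergence analysis

LAGC runs in phases, each of which halves a bound on the optimality gap. Within a phase, it steps from a weighted average of earlier iterates. For integers $j,s\ge0$, define

$$
j(s)\equiv2^s\lfloor j/2^s\rfloor,\qquad p_s\equiv\tfrac34\,4^{-s}.
$$

Since $j-j(s)\le2^s-1$, we have

$$
\sum_{s\ge0}p_s=1,\qquad\sum_{s\ge0}p_s\,j(s)\ge j-\tfrac12. \tag{5.1}
$$

The averages below involve finitely many points, because $j(s)=0$ when $2^s>j$.

> **Algorithm 5.1** (One phase of LAGC).
>
> **Input:** $x_0\in C$, $\delta>0$, $\theta\in(0,\frac12]$, $\sigma>0$, and a number of queries $N$.
>
> Set $j\gets0$ and $P\gets\mathbb R^n$. Repeat the following $N$ times, stopping early if $P\cap C=\emptyset$.
>
> 1. Let $z$ be the Gaussian centroid of $P$.
> 2. Let $\bar x\gets\sum_sp_sx_{j(s)}$ and $\bar f\gets\sum_sp_sf(x_{j(s)})$.
> 3. Query $y\gets(1-\theta)\bar x+\theta z$, obtaining $f(y)$ and $g\in\partial f(y)$.
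> 4. If $f(y)\le\bar f-\theta\delta$, set $x_{j+1}\gets y$ and $j\gets j+1$ (a *serious step*).
> 5. Otherwise, set $P\gets P\cap\{v\mid g^\top(v-z)<0\}$ (a *null step*).
>
> **Output:** a point among $x_0,\dots,x_j$ with the smallest value of $f$.

All queries lie in $C$ by Lemma 5.2.

**Lemma 5.4.** *Let $f$ be $(k,\beta)$-smooth and $L$-Lipschitz over $S$. Assume $f(x_0)-f^*\le4\delta$ and $\|x_0-x^*\|\le r$, where $r>0$. Set*

$$
\frac1\theta=\max\left\{2,\ \sqrt{\frac{\beta r^2}\delta},\ \Big(\frac{2r}\rho\Big)^{2/3}\right\},\qquad
\sigma=\frac r{28}\sqrt{\frac\theta{k+1}},
$$

$$
N=\left\lceil(k+1)\left(\frac{1050}\theta+8\log\Big(1+\frac{Lr}\delta\Big)\right)\right\rceil.
$$

*Then the output $x$ of Algorithm 5.1 satisfies $f(x)-f^*\le2\delta$.*

*Proof.* Let $J$ and $T$ be the numbers of serious and null steps. Suppose, for a contradiction, that $f(x_i)-f^*>2\delta$ for all $0\le i\le J$.

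**Step 1: There are few serious steps.** We claim that $f(x_j)\le f(x_0)-\frac23j\theta\delta$. If this holds up to index $j$, then the acceptance test and (5.1) give

$$
f(x_{j+1})\le f(x_0)-\tfrac23\big(j-\tfrac12\big)\theta\delta-\theta\delta=f(x_0)-\tfrac23(j+1)\theta\delta.
$$

This proves the claim by induction. Since $f(x_0)-f(x_J)<2\delta$, we get

$$
J<3/\theta. \tag{5.2}
$$

**Step 2: Each null step keeps a slab about $x^*$.** Consider a null step with current index $j$. Let $\psi(v)\equiv f(y)+g^\top(v-y)$, so that $\psi\le f$. Define

$$
\eta\equiv\sum_sp_s\big(f(x_{j(s)})-\psi(x_{j(s)})\big)=\bar f-\psi(\bar x).
$$

Every term of this sum is nonnegative. The failed test says that

$$
(1-\theta)(\bar f-\eta)+\theta\psi(z)=f(y)>\bar f-\theta\delta.
$$

As $\theta\le\frac12$, this implies $\psi(z)>\bar f-\delta+\eta/(2\theta)$. We also have $\psi(x^*)\le f^*<\bar f-2\delta$. Hence $g^\top(z-x^*)>\delta+\eta/(2\theta)$. Put

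$$
\tau\equiv\frac\delta{\delta+\eta/(2\theta)}\in(0,1],\qquad a\equiv\tau g.
$$

Then

$$
a^\top(z-x^*)>\delta,\qquad\|a\|\le L,\qquad\tau\eta\le2\theta\delta. \tag{5.3}
$$

Thus the cut keeps every $v$ with $|a^\top(v-x^*)|\le\delta$. Let $a_1,\dots,a_T$ be the vectors obtained in this way from all null steps. The final set $P$ contains $x^*+D$, with $D$ as in Lemma 5.3. In particular, the phase does not stop early, and $J+T=N$.

**Step 3: Each cut is close to a subspace at every lag.** Let $\hat\beta\equiv\delta/(\theta r)^2$. The choice of $\theta$ gives

$$
\hat\beta\ge\beta,\qquad\sqrt{4\theta\delta/\hat\beta}=2\theta^{3/2}r\le\rho.
$$

So Theorem 4.7 applies at each $x_i$ with constant $\hat\beta$ and slack $2\theta\delta$. Define

$$
h\equiv\frac{12\delta}r\sqrt{\frac{k+1}\theta}.
$$

The theorem provides an affine subspace $A_i$ of dimension at most $2k$ such that $K_{2\theta\delta}(x_i)$ lies within $\sqrt{80(k+1)\hat\beta\theta\delta}\le\frac34h$ of $A_i$. Fix $g_i\in\partial f(x_i)$, and let $V_i$ be the linear span of $A_i\cup\{g_i\}$. Then $\dim V_i\le2(k+1)$.

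Return to the null step of Step 2. Fix $s\ge0$ and put $i\equiv j(s)$. For all $v$,

$$
f(v)\ge f(x_i)+g_i^\top(v-x_i),\qquad f(v)\ge\psi(x_i)+g^\top(v-x_i).
$$

Combine these inequalities with weights $1-\tau p_s$ and $\tau p_s$. By (5.3), $\tau p_s(f(x_i)-\psi(x_i))\le\tau\eta\le2\theta\delta$. It follows that

$$
(1-\tau p_s)g_i+p_sa\in K_{2\theta\delta}(x_i).
$$

Since $g_i\in V_i$ and $A_i\subset V_i$, we conclude that

$$
\operatorname{dist}(a,V_{j(s)})\le\frac{3h}{4p_s}=4^sh\qquad\text{for every }s\ge0. \tag{5.4}
$$

**Step 4: Chaining the subspaces.** Let $m$ be the least nonnegative integer with $4^mh\ge L$. Since $h\ge12\delta/r$, we have $m\log4\le\log(1+Lr/\delta)$. Define $E_{-1}\equiv\mathbb R^n$, $E_m\equiv\{0\}$, and

$$
E_s\equiv\sum_{\substack{0\le i\le J\\2^s\text{ divides }i}}V_i\qquad\text{for }0\le s<m.
$$

These subspaces decrease with $s$, and $\dim E_s\le2(k+1)(1+2^{-s}J)$ for $s\ge0$. By (5.4) and $\|a_t\|\le L$,

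$$
\operatorname{dist}(a_t,E_s)\le4^sh\qquad\text{for all }t\text{ and }0\le s\le m.
$$

Let $H$ act as multiplication by $8^{-s}$ on $E_{s-1}\cap E_s^\perp$, for $0\le s\le m$. The component of $a_t$ in that subspace has norm at most $4^sh$. Therefore

$$
\sigma\|Ha_t\|\le\sigma h\Big(\sum_{s\ge0}4^{-s}\Big)^{1/2}=\frac{12}{28}\sqrt{\frac43}\,\delta<\frac\delta2.
$$

Summation by parts and (5.2) give

$$
\begin{aligned}
-\log\det H&=(\log8)\sum_{s=0}^{m-1}\dim E_s\le2(k+1)(m+2J)\log8\\
&\le(k+1)\left(3\log\Big(1+\frac{Lr}\delta\Big)+\frac{25}\theta\right).
\end{aligned}
$$

**Step 5: Counting.** We have $r^2/(2\sigma^2)=392(k+1)/\theta$. Lemmas 5.2 and 5.3 now yield

$$
0.45\,T\le\Phi(P)\le(k+1)\left(\frac{417}\theta+3\log\Big(1+\frac{Lr}\delta\Big)\right)+0.05\,T.
$$

Together with (5.2), this gives

$$
J+T<(k+1)\left(\frac{1046}\theta+7.5\log\Big(1+\frac{Lr}\delta\Big)\right)<N.
$$

This contradicts $J+T=N$. ∎

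The lagged average is what provides (5.4) for $s>0$. With the case $s=0$ alone, Step 4 would pay a logarithm for each serious step.

**Theorem 5.5.** *Let $f$ be $(k,\beta)$-smooth and $L$-Lipschitz over $S$. Let $0<\epsilon<LR$ and $\ell\equiv\log(2LR/\epsilon)$. Then LAGC deterministically finds $x\in C$ with $f(x)-f^*\le\epsilon$ in*

$$
O\left((k+1)\left(\sqrt{\frac{\beta R^2}\epsilon}+\ell^2+\ell\Big(\frac R\rho\Big)^{2/3}\right)\right)
$$

*queries, where the implied constant is absolute. In particular, this holds for every $L$-Lipschitz $f$ that has a functional subdifferential of rank at most $k$ with constants $(L_f,\beta)$, whatever the value of $L_f$.*

*Proof.* Query any point of $C$. Its gap is at most $LR$. Run phases $i=0,\dots,\lceil\log_2(LR/\epsilon)\rceil-1$ with $\delta_i\equiv2^{-i-2}LR$ and $r=R$, starting each phase at the output of the previous one.

By Lemma 5.4 and induction, the gap after phase $i$ is at most $2\delta_i=4\delta_{i+1}$. The final gap is thus at most $\epsilon$. There are $O(\ell)$ phases, and every $\delta_i$ exceeds $\epsilon/4$. The terms $\sqrt{\beta R^2/\delta_i}$ form a geometric sequence with sum $O(\sqrt{\beta R^2/\epsilon})$. The other terms contribute $O((k+1)(\ell+(R/\rho)^{2/3}))$ queries per phase. The last statement follows from Proposition 4.4. ∎

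### 5.3. Convergence analysis for strongly convex functions

Under strong convexity, the distance to $x^*$ shrinks with the gap. The step parameter $\theta$ then stays bounded away from zero.

**Theorem 5.6.** *Under the assumptions of Theorem 5.5, suppose also that $f$ is $\alpha$-strongly convex over $C$. Then LAGC finds $x\in C$ with $f(x)-f^*\le\epsilon$ in*

$$
O\left((k+1)\,\ell\left(\sqrt{\frac\beta\alpha}+\ell+\Big(\frac R\rho\Big)^{2/3}\right)\right)
$$

*queries.*

*Proof.* Strong convexity gives $\frac\alpha2\|x-x^*\|^2\le f(x)-f^*$ for $x\in C$. In phase $i$ of the preceding proof, we may therefore take $r=\min\{R,\sqrt{8\delta_i/\alpha}\}$. Then $1/\theta\le\max\{2,\sqrt{8\beta/\alpha},(2R/\rho)^{2/3}\}$. Sum the query counts of Lemma 5.4 over the $O(\ell)$ phases. ∎

## 6. A matching lower bound

### 6.1. The hard function

The classical hard function is a maximum of $N$ affine pieces, revealed one per query. All $N$ pieces meet at a point, so its rank is large. We need a function that still reveals one coordinate per query, but in which few pieces meet.

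Fix integers $N\ge q\ge1$. Put $W\equiv q^2$ and $c(m)\equiv2\sum_{l=1}^m\sqrt l$, so that $c(m)\le2m^{3/2}$. A *state* is a triple $(j,m,w)$ with integers $1\le j\le N$ and $0\le m\le W$, and a vector $w\in\mathbb R^N$ satisfying

$$
w\ge0,\qquad w_i=0\ \text{ for }i>j,\qquad m+\sum_iw_i=W.
$$

Thus a total mass $W$ is divided into a continuous part $w$ and an integer part $m$ placed at index $j$. The *value* of the state at $a\in\mathbb R^N$ is

$$
w^\top a-\tfrac12\|w\|^2+ma_j-c(m). \tag{6.1}
$$

Let $F_{j,m}(a)$ be the maximum of (6.1) over $w$, and let $F\equiv\max_{j,m}F_{j,m}$. Since $F_{j,0}\le F_{N,0}$, the function $F$ is the maximum of $F_{N,0}$ and the functions $F_{j,m}$ with $m\ge1$. We call these the *pieces* of $F$.

For fixed $(j,m)$, the maximizing $w$ is the projection of $a$ onto a scaled simplex. Hence there is a number $y$ such that

$$
w_i=(a_i-y)_+\qquad\text{for }i\le j. \tag{6.2}
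$$

Moreover, $\nabla F_{j,m}(a)=w+me_j\in W\Delta_N$. Projection onto a polytope is nonexpansive and piecewise affine. So every piece is convex, $W$-Lipschitz, $1$-smooth and piecewise quadratic. On any line, $F$ is then piecewise quadratic with finitely many intervals, and it is $1$-sparsely nonsmooth.

**Lemma 6.1.** *At most $4q-1$ pieces of $F$ are active at any point $a$.*

*Proof.* For fixed $j$, the quantity $F_{j,m}(a)+c(m)$ is concave in $m$, because it is a partial maximum of a jointly concave function over a convex set. The increments of $c$ are strictly increasing. Thus at most two values of $m$ maximize $F_{j,m}(a)$.

Let $j_1>\dots>j_p$ be the indices $j$ for which some $F_{j,m}$ with $m\ge1$ is active. At most $2p+1$ pieces are active, so it suffices to show $p\le2q-1$. We may assume $p\ge1$.

Take a maximizing state $(j_1,m,w)$ with $m\ge1$, and let $y$ satisfy (6.2). Moving one unit from $m$ to $w_{j_1}$ changes the value by $2\sqrt m-w_{j_1}-\frac12$. This change cannot be positive, so

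$$
w_{j_1}\ge2\sqrt m-\tfrac12\ge\tfrac32\sqrt m.
$$

In particular, $a_{j_1}-y=w_{j_1}$. We also get $mw_{j_1}-c(m)\ge-m/2$ and $\frac12w_{j_1}^2\ge\frac98m$. Subtracting $y$ from each $a_i$ in (6.1) therefore gives

$$
F(a)=Wy+\tfrac12\|w\|^2+mw_{j_1}-c(m)\ \ge\ Wy+\tfrac12\sum_{i<j_1}w_i^2+\tfrac58. \tag{6.3}
$$

Now consider any state $(j,m',w')$ with $j<j_1$. Since $a_i-y\le w_i$ for $i\le j$, its value is at most

$$
Wy+\tfrac12\sum_{i\le j}w_i^2+\sum_{l\ge1}\big(w_j-2\sqrt l\big)_+\ \le\ Wy+\tfrac12\sum_{i\le j}w_i^2+\tfrac14w_j^3. \tag{6.4}
$$

The last step holds because the sum over $l$ has at most $w_j^2/4$ nonzero terms, each at most $w_j$.

Write $b_l\equiv w_{j_l}$. Comparing (6.3) with (6.4) at $j=j_l$ yields

$$
b_l^3\ge\tfrac52+2\sum_{i=2}^{l-1}b_i^2\qquad\text{for }2\le l\le p.
$$

We claim that $b_l\ge l/2$. This holds for $l=1$. If it holds for all smaller indices, then

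$$
b_l^3-\frac{l^3}8\ \ge\ 2+\frac{(l-1)l(2l-1)}{12}-\frac{l^3}8\ =\ 2+\frac{l^3-6l^2+2l}{24}\ >\ 0,
$$

because $l^3-6l^2\ge-32$ for $l\ge0$. This proves the claim. Hence $q^2=W\ge\sum_lb_l>p^2/4$, and $p\le2q-1$. ∎

**Lemma 6.2.** *Let $1\le t\le N$. If $a_{j-1}\ge a_j+5$ for all $t<j\le N$, then*

$$
F(a)=F^{(t)}(a)\equiv\max_{j\le t,\ 0\le m\le W}F_{j,m}(a).
$$

*The function $F^{(t)}$ depends only on $a_1,\dots,a_t$.*

*Proof.* Take a maximizing state $(j,m,w)$. If $m=0$, lower $j$ to the last index in the support of $w$, which does not change the value. We may thus assume $m+w_j>0$. Suppose that $j>t$. We construct a state of larger value.

**Case 1:** $w_j=0$. Then $m\ge1$, and the state $(j-1,m,w)$ improves the value by $m(a_{j-1}-a_j)>0$.

**Case 2:** $w_j>0$. By (6.2), $w_{j-1}=w_j+a_{j-1}-a_j\ge5$. Define

$$
\phi\equiv\lceil w_j\rceil-w_j\in[0,1),\qquad m'\equiv m+\lceil w_j\rceil,\qquad w'\equiv w-w_je_j-\phi e_{j-1}.
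$$

Then $w'\ge0$ and the total mass is unchanged, so $(j-1,m',w')$ is a state.

The linear terms of (6.1) increase by $(m+w_j)(a_{j-1}-a_j)\ge5(m+w_j)$. The quadratic term increases by

$$
\tfrac12w_j^2+\phi w_{j-1}-\tfrac12\phi^2\ge\tfrac12w_j^2+\tfrac92\phi.
$$

Since $m'=m+w_j+\phi$, the total gain is at least $\frac12w_j^2+\frac92m'$. The added cost is

$$
c(m')-c(m)\le2\sqrt{m'}\,(w_j+1)\le\tfrac12w_j^2+4m'.
$$

So the value increases by at least $m'/2>0$.

Both cases contradict maximality. Hence $j\le t$. ∎

### 6.2. The query lower bound

**Theorem 6.3.** *Let $k\ge2$ and $\beta,L,R,\epsilon>0$, with $\beta R^2\ge484\epsilon$. Define*

$$
N\equiv\left\lfloor\min\left\{\frac k{110}\sqrt{\frac{\beta R^2}\epsilon},\ \Big(\frac{LR}{22\epsilon}\Big)^2\right\}\right\rfloor,
$$

*and assume $N\ge1$. Let $n\ge N\lceil242N^3\log(8N^2)\rceil$ and $C=B_{R/2}[0]\subset\mathbb R^n$. For every randomized algorithm that makes fewer than $N$ queries in $C$ and outputs a point of $C$, there is a function $f$ with the following properties.*

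1. *$f$ is a finite maximum of convex, $L$-Lipschitz, $\beta$-smooth functions on $\mathbb R^n$, at most $k+1$ of which are active at any point.*
2. *$f$ is $\beta$-sparsely nonsmooth and has a functional subdifferential over $\mathbb R^n$ of rank at most $k$ with constants $(L,\beta)$.*
3. *With probability at least $3/4$, the output $x$ satisfies $f(x)-f^*>\epsilon$.*

*This holds even if each query returns the entire subdifferential.*

*Proof.* Let $q\equiv\min\{N,\lfloor(k+2)/4\rfloor\}$, so that $4q-1\le k+1$. We have

$$
N\le\frac q{22}\sqrt{\frac{\beta R^2}\epsilon}. \tag{6.5}
$$

If $q=N$, this follows from $\beta R^2\ge484\epsilon$. Otherwise it follows from $\lfloor(k+2)/4\rfloor\ge k/5$.

Choose $N$ disjoint blocks of $b\equiv\lceil242N^3\log(8N^2)\rceil$ coordinates. Let $v_i$ have independent uniform entries $\pm b^{-1/2}$ on block $i$ and zeros elsewhere. The vectors $v_1,\dots,v_N$ are independent and orthonormal. Define

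$$
\kappa\equiv\frac{22N^{3/2}}R,\qquad a_i(x)\equiv\kappa v_i^\top x-7i,\qquad f(x)\equiv\frac\epsilon{WN}F(a(x)).
$$

The pieces of $f$ have Lipschitz constant at most $\epsilon\kappa/N=22\epsilon\sqrt N/R\le L$. By (6.5), their smoothness constant is at most $\epsilon\kappa^2/(WN)=484\epsilon N^2/(q^2R^2)\le\beta$. Properties 1 and 2 now follow from Lemma 6.1, Remark 4.5 and the sparse nonsmoothness of $F$.

We next bound the optimality gap. From (6.1), $F(a)\le W\max_ia_i$. The point $-\frac R{2\sqrt N}\sum_iv_i$ belongs to $C$ and has $a_i\le-11N$ for every $i$. Thus $f^*\le-11\epsilon$. The state $(N,W,0)$ gives $F(a)\ge W(a_N-2q)$. Consequently,

$$
\kappa|v_N^\top x|<1\quad\Longrightarrow\quad f(x)>-\frac\epsilon N(7N+1+2q)\ge-10\epsilon\ge f^*+\epsilon. \tag{6.6}
$$

We may assume that the algorithm makes exactly $N-1$ queries. Consider a modified run in which query $t$ is answered using

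$$
f_t(x)\equiv\frac\epsilon{WN}F^{(t)}(a(x)).
$$

Call the queries of this run $x_1,\dots,x_{N-1}$ and its output $x_N$. The function $f_t$ depends only on $v_1,\dots,v_t$, so $x_t$ is independent of $v_t,\dots,v_N$. Also $\kappa^2\|x_t\|^2\le121N^3$. For $i\ge t$, Hoeffding's inequality gives

$$
\mathbb P\big[\kappa|v_i^\top x_t|\ge1\big]\le2\exp\Big(-\frac b{242N^3}\Big)\le\frac1{4N^2}.
$$

With probability at least $3/4$, we therefore have $\kappa|v_i^\top x_t|<1$ for all $1\le t\le i\le N$.

On this event, $a_{j-1}(x)-a_j(x)>5$ for all $j>t$ and all $x$ near $x_t$. Lemma 6.2 shows that $f=f_t$ near $x_t$, so the two functions have the same value and subdifferential at $x_t$. By induction on $t$, the true run coincides with the modified run. By (6.6), its output has gap greater than $\epsilon$.

Averaging over $v_1,\dots,v_N$ gives a fixed function for which property 3 holds. ∎

**Corollary 6.4.** *Fix $k\ge2$ and $\beta,L,R,\rho>0$. Consider the convex $L$-Lipschitz functions, in arbitrary dimension, that have a functional subdifferential of rank at most $k$ with second constant $\beta$. For all sufficiently small $\epsilon$, both the deterministic and the randomized query complexity of this class are*

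$$
\Theta\left(k\sqrt{\beta R^2/\epsilon}\right),
$$

*with absolute implied constants. The same holds for the convex, $L$-Lipschitz, $\beta$-sparsely nonsmooth functions whose subdifferentials have dimension at most $k$.*

*Proof.* As $\epsilon\to0$, the first term dominates in Theorem 5.5, and the first term attains the minimum in Theorem 6.3. Proposition 4.4 shows that the upper bound applies to both classes. The functions of Theorem 6.3 belong to both. ∎

**Remark 6.5.** The function $F$ also shows that the distance in Theorem 4.7 is optimal up to a constant. It is $(k,\beta)$-smooth with $k=4q-2$ and $\beta=1$. Since $F(0)\le0$ and $F(a)\ge q^2a_i-2q^3$, the set $K_\epsilon(0)$ with $\epsilon=2q^3$ contains $q^2e_1,\dots,q^2e_N$.

An affine subspace of dimension at most $N/2-1$ lies in a linear subspace $V$ with $\sum_i\operatorname{dist}(e_i,V)^2\ge N/2$. So some $q^2e_i$ is at distance at least $q^2/\sqrt2\ge\frac14\sqrt{(k+1)\beta\epsilon}$ from it. Here $N$ can be arbitrarily large for fixed $k$.

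## 7. Conclusion

A functional subdifferential of small rank makes a convex function easy to minimize even when no algorithm can see it. If the rank is at most $k$, every $\epsilon$-subdifferential is close to an affine subspace of dimension at most $2k$. LAGC turns this into a query bound whose leading term is $O(k+1)$ times the optimal bound for smooth functions. For $k\ge2$, this term cannot be improved by more than a constant factor.

We have not shown that the lower-order terms of Theorem 5.5 or the strongly convex bound of Theorem 5.6 are optimal. It also remains open whether the same leading term can be reached by a method that solves only quadratic programs.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[2] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

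[3] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*, 2025.

[4] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21, 2020.

[5] J. Diakonikolas and C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317, 2024.

[6] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[7] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[8] X. Y. Han and A. S. Lewis. Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. *SIAM J. Optim.* 33, 2023.

[9] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81, 1959.

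[10] K. Jia and M. Rinard. TRAFS: a nonsmooth convex optimization algorithm with $\mathcal O(1/\epsilon)$ iteration complexity. arXiv:2311.06205, 2023.

[11] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.

[12] C. Lemaréchal, F. Oustry and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* 352, 2000.

[13] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.

[14] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

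[17] D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[20] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* 14, 2004.

[21] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.
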